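# Staircase learning curves from the breeding of conjunctive constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The learning curve of a constraint-breeding MaxEnt learner (Moreton, 2019) is derived, with selection, mutation, mating, and finite-population sampling all operating at once. The version analyzed has conjunctive constraints, weight decay, slow learning, and infrequent mutation and mating. The pattern depends on a fixed number $k$ of $n$ features, the rest vary at random, and $n\to\infty$. With a suitable polylogarithmic population, the curve is shown to be a staircase, and learning takes $n^{\ell+o(1)}$ trials, where $\ell$ is the leap of the pattern. No learner that attends to $n^{o(1)}$ features per trial has a better exponent. Without mating, some patterns of leap 1 take at least $n^{k-2-o(1)}$ trials. With a sufficiently large constant population, every pattern takes $n^{k+o(1)}$ trials to reach criterion. Population size alone thus reverses the relative difficulty of exclusive-or and gang-effect patterns.

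## 1 Introduction

This paper asks what learning curve results when the constraints of a Harmonic Grammar are induced and weighted by a single evolutionary process. Moreton (2019) proposed such a process and argued from simulations that it explains abrupt learning, that it favors general constraints, and that abruptness should go with language-particularity. The convergence proof in that paper concerns the reweighting of a fixed constraint set. Later simulations reproduced a reversal in difficulty between exclusive-or and gang-effect patterns (Moreton, 2020). These results leave open where the learner stalls, for how long, and what mating contributes.

The questions are answered here for conjunctive constraints on a fixed prosodic skeleton, with weight decay, slow learning, and infrequent mutation and mating (§2). The pattern is any fixed pattern, categorical or variable, embedded among many random irrelevant features (§3). Reweighting turns out to be fast and the discovery of features slow (§4), so the curve is a staircase. Each plateau is the best grammar for some set of features, and the set reached at each power of $n$ can be read off the pattern. The resulting schedule is optimal among learners with limited attention (§5). It depends on mating (§6) and on a large enough population (§7). Empirical consequences are discussed in §8.

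The quantity that sets the schedule is the *leap*, introduced by Abbe et al. (2023). They conjectured that it governs stochastic gradient descent in neural networks, and proved a version of this for layer-wise training on a class of Gaussian targets. Joshi et al. (2024) showed that it determines statistical-query complexity, with an algorithm designed for the purpose. The breeder attains the leap exponent for every fixed pattern, although it has no training phases and its mutations never consult the data.

## 2 The breeder

A candidate is a vector $x\in\{-1,+1\}^n$, with one coordinate (a "feature") for each distinctive feature at each position of the skeleton. A constraint $c$ specifies values for a set $S(c)$ of features. Its size $|c|=|S(c)|$ is unrestricted. We put $c(x)=1$ if $x$ matches all the specifications, and $c(x)=0$ otherwise. This is the conjunctive schema of Moreton et al. (2017). The *null constraint*, written $0$, specifies nothing. Awarding negative marks instead is equivalent to exchanging winners with losers.

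The learner holds $N$ micro-constraints, each of weight $W/N$. Let $p_c$ be the fraction that are copies of $c$. For an intended winner $x^+$ and loser $x^-$, let $d_c=c(x^+)-c(x^-)$. The harmony gap is

$$z_p=W\sum_c p_c d_c, \tag{1}$$

and the learner errs with probability $\sigma(-z_p)$, where $\sigma(y)=1/(1+e^{-y})$.

The other parameters are a learning rate $\epsilon$, a decay rate $\kappa\epsilon$, and a variation rate $u=\nu\epsilon$, with $\epsilon,\kappa,\nu\in(0,1/2]$. After an error, the population is replaced by $N$ independent offspring. For each, a parent is drawn with probability proportional to $p_c(1+\epsilon)^{d_c}$, and one of three things happens.

- *Mutation* (probability $u$). Each specification is kept, inverted, or lost, with probability $1/3$ each. Each unspecified feature gains a random value with probability $1/n$.
- *Mating* (probability $u$). A second parent is drawn in the same way. At each feature, the offspring takes its value, or its lack of one, from a randomly chosen parent.
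- *Copying* (otherwise).

Choices at different features are independent. At the end of every trial, each micro-constraint independently *decays* to the null constraint with probability $\kappa\epsilon$. Unless otherwise stated, the initial population is all null.

Compared with Moreton (2019), the trees have been flattened, the population size is held fixed by multinomial sampling, and mating is occasional, with both parents drawn by fitness. Decay is one of the options offered in §2 of that paper.

We hold the pattern and $W,\kappa,\nu$ fixed and let $n\to\infty$. Except in Theorem 3(b), we assume

$$\epsilon\log n\to0,\qquad \epsilon^{-2}\le N=n^{o(1)}. \tag{2}$$

An example is $\epsilon=(\log n)^{-2}$ with $N=\lceil(\log n)^4\rceil$. The learner is followed for $n^{k+1}$ trials, where $k$ is the number of relevant features; any larger power would do as well. "With overwhelming probability" means with probability $1-n^{-\omega(1)}$, simultaneously over all those trials. Unless otherwise indicated, $C$ and $\mu$ are positive constants that depend only on the pattern, $W$, and $\kappa$, and may change from line to line.

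## 3 Patterns and plateaus

### 3.1 Cues and leaps

A *pattern* is a nonconstant function $f:\{-1,+1\}^n\to[-1,1]$. The features on which it depends are *relevant*, and form a set $K$ of size $k$. On each trial, $x^+$ and $x^-$ are drawn afresh and independently, with probabilities proportional to $1+f$ and $1-f$ respectively. The pattern is categorical if $f$ takes only the values $\pm1$. Write $\|z\|^2=Ez^2$ for the mean square over winner-loser pairs, and $f_U$ for the uniform average of $f$ over the features outside $U$.

Expand $f$ as $\sum_S\hat f(S)\prod_{j\in S}x_j$. A *cue* is a nonempty $S$ with $\hat f(S)\ne0$, i.e., a main effect or an interaction. The *core* of $U$ is the union of the cues contained in $U$.

Start from the empty set, and repeatedly adjoin any cue that has at most $\ell$ features not yet included. The result, $K_\ell$, is the smallest set such that no cue has between 1 and $\ell$ features outside it. The *leap* $\ell^*$ is the least $\ell$ with $K_\ell=K$ (Abbe et al., 2023).

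### 3.2 The best grammar in a repertoire

Define the loss and the penalized loss by

$$L(p)=E\log(1+e^{-z_p}),\qquad F(p)=L(p)-\kappa W\log p_0. \tag{3}$$

The error probability is at most $L(p)$. Define the *growth rate* of $c$ by

$$r_c(p)=E\big[\sigma(-z_p)(d_c-z_p/W)\big]-\kappa+\frac{\kappa}{p_0}\mathbf 1_{c=0}. \tag{4}$$

Then $r_c\ge-3$ and $\sum_cp_cr_c=0$, and $\partial F/\partial p_c$ equals $-Wr_c$ up to a term that does not depend on $c$. Since $F$ is convex, any two distributions satisfy

$$\sum_cq_cr_c(p)\ge\frac{F(p)-F(q)}W. \tag{5}$$

For $c\ne0$, the growth rate depends only on the harmony gap, and

$$|r_c(p)-r_c(q)|\le C\|z_p-z_q\|. \tag{6}$$

A *repertoire* $\mathcal D$ is a nonempty family of subsets of $K$ that is closed under taking subsets. A constraint *belongs* to $\mathcal D$ if $S(c)\in\mathcal D$. Let $q^{\mathcal D}$ minimize $F$ over distributions on these constraints. Call the minimum $F_{\mathcal D}$ a *level*, and write $z_{\mathcal D}$ for the corresponding harmony gap. This gap is unique, because $\log(1+e^{-z})$ is strongly convex on $[-W,W]$. At the minimum, $r_c\le0$ for all $c$ belonging to $\mathcal D$, and $r_0=0$. When $\mathcal D$ consists of all subsets of $U$, we write $q^U,F_U,z_U$. None of these depends on $n$.

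Let $B(U)$ be the infimum of the loss over all harmony functions that use only the features in $U$. Let $m(p)$ be the fraction of micro-constraints that are *parochial*, in the sense of mentioning an irrelevant feature. Finally, define the *activity* of a feature set by

$$A_S(p)=\sum_{c:\,S(c)\supseteq S}3^{-|c|}p_c. \tag{7}$$

**Proposition 1.** *Suppose that $p_0\ge\kappa/6$, and that $A_S(p)\le\rho\le1$ for every $S\subseteq K$ outside $\mathcal D$. Then*

$$F(p)\ge F_{\mathcal D}+\mu\big(\|z_p-z_{\mathcal D}\|^2+m(p)\big)-C\sqrt\rho, \tag{8}$$

*and $L(p)\ge B(\bigcup\mathcal D)-C\sqrt\rho$.*

*Proof.* For each constraint with $i$ irrelevant specifications, give a fraction $2^{-i}$ of its mass to its restriction to $K$, and the rest to the null constraint. Call the result $\bar p$. Then $z_{\bar p}$ is the conditional expectation of $z_p$ given the relevant features, and $\bar p_0\ge p_0+m(p)/2$. By Jensen's inequality and strong convexity, $L(p)\ge L(\bar p)$ and

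$$F(p)\ge F(\bar p)+\mu\big(\|z_p-z_{\bar p}\|^2+m(p)\big).$$

By Cauchy-Schwarz, the mass that $\bar p$ puts outside $\mathcal D$ is at most

$$2^k\sum_{S\notin\mathcal D}\ \sum_{c:\,S(c)\supseteq S}2^{-|c|}p_c\le4^k\sqrt\rho.$$

Move this mass to the null constraint to obtain $q$. That changes $F$, $L$, and $z$ by at most $C\sqrt\rho$. Now $L(q)\ge B(\bigcup\mathcal D)$, and strong convexity gives $F(q)\ge F_{\mathcal D}+\mu\|z_q-z_{\mathcal D}\|^2$. The triangle inequality completes the proof. □

Call $(W,\kappa)$ *adequate* if every cue is worth learning, i.e., if $F_{U\cup S}<F_U$ whenever $U\subseteq K$ and $S$ is a cue not contained in $U$.

**Proposition 2.** *Replacing $U$ by its core changes neither $F_U$ nor $z_U$. As $W\to\infty$ and $\kappa\to0$, $F_U\to B(U)$. If the cue $S$ is not contained in $U$, then $B(U\cup S)<B(U)$. Hence $(W,\kappa)$ is adequate whenever $W$ is large enough and $\kappa$ small enough.*

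*Proof.* The features in $U$ are distributed in proportion to $1\pm f_U$, which depends only on the core. The other features of $U$ can therefore be averaged out as in Proposition 1, without increasing $F$.

Clearly $F_U\ge B(U)$. Up to an additive constant, any harmony function on $U$ is a nonnegative combination of constraints on $U$, of some total weight $w$. For $W\ge2w$ it can be realized with penalty at most $2\kappa w$. Thus $F_U\to B(U)$.

Present the two candidates in random order, as $(x,x')$. Given their features in $U$, the log-odds that $x$ is the winner is $h(x)-h(x')$, where $h=\log((1+f_U)/(1-f_U))$. Truncating $h$ where it is infinite, we see that $B(U)$ is the conditional entropy of the order given those features. If the cue $S$ is not contained in $U$, some $x,x'$ agree on $U$ and have $f_{U\cup S}(x)>f_{U\cup S}(x')$. This configuration on $U\cup S$ has positive probability. It gives posterior probability $1/2$ under $U$, and more than $1/2$ under $U\cup S$. The conditional entropy therefore falls strictly. □

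For a categorical pattern $B(K)=0$, so the final grammar can be made as accurate as desired. Note also that if $U\subset U'$ and $F_{U'}<F_U$, then $z_{U'}\ne z_U$. Otherwise $q^U$ would satisfy the optimality conditions for $U'$.

## 4 Consequences of the breeding rule

The Propositions in this section hold for any initial population with $p_0\ge1/2$. They also hold *without mating*, i.e., when mating is replaced by copying.

### 4.1 Mean change and fluctuations

Let $p'$ be the population after one trial. On an error, $c$ is drawn as a parent with probability $p_c(1+\epsilon(d_c-z_p/W)+O(\epsilon^2))$. Allowing for variation and decay, we have, for $\epsilon\le\nu$,

$$Ep'_c-p_c=\epsilon p_c\big(r_c+O(\nu)\big)+uJ_c. \tag{9}$$

Here $uJ_c\ge0$ is the expected fraction of new copies of $c$ made by mutation or mating, and $\sum_cJ_c\le2$. We take $\nu$ small enough that the $O(\nu)$ term has magnitude at most 1.

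Errors have probability at least $\sigma(-W)$. A mutant of $c'$ equals $c$ with probability at least $\frac14 3^{-|c'|}(2n)^{-|S(c)\setminus S(c')|}$. Hence, for $S(c)\subseteq K$ and any $S$,

$$J_c\ge\mu A_S\,n^{-|S(c)\setminus S|}. \tag{10}$$

Suppose two mates mention $S\subseteq K$ and $S'\subseteq K$ respectively. Their offspring mentions $S\cup S'$ with probability at least $2^{-k}$, and its size is at most the sum of theirs. So, with mating,

$$EA_{S\cup S'}(p')-A_{S\cup S'}(p)\ge-4\epsilon A_{S\cup S'}+\mu uA_SA_{S'}. \tag{11}$$

Without mating, this holds with the last term omitted.

A *test function* has the form $\Phi(p)=E_v\psi(\sum_cp_cv_c)$. Here $v$ is a possibly random vector with entries in $[-1,1]$, and $\psi$ is a fixed, twice continuously differentiable function. Examples are $p_c$, $A_S$, and $L$. The *drift* of $\Phi$ is $\nabla\Phi(p)\cdot(Ep'-p)$.

**Proposition 3.** *Fix a test function and a number $\tau$. With overwhelming probability, its change over any stretch of at most $\lceil\tau/\epsilon\rceil$ trials is the sum of its drifts plus $o(1)$, uniformly over stretches.*

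*Proof.* Constants here may depend on $\psi$ and $\tau$. Given the pair and the response, the $N$ new micro-constraints are independent, and their mean distribution is within $O(\epsilon)$ of $p$ in total variation. By Taylor's theorem, $E\Phi(p')-\Phi(p)$ is the drift plus $O(\epsilon^2+1/N)=O(\epsilon^2)$.

Split $\Phi(p')-E\Phi(p')$ by conditioning on the pair and the response. One part is bounded by $C\epsilon$. The other is conditionally sub-Gaussian with variance parameter $C/N\le C\epsilon^2$, because changing one micro-constraint changes $\Phi$ by at most $C/N$ (McDiarmid, 1989). The sum of these increments over a stretch thus exceeds $\xi$ in magnitude with probability at most $2\exp(-\xi^2/(C\epsilon))$. Take $\xi=(\epsilon\log n)^{1/4}$, use (2), and sum over stretches. □

We will use the following consequence repeatedly. Suppose a linear test function $y$ has drift at least $4\epsilon(y_*-y)$ on such a stretch $[s,t]$. Applying that recursion to $y(s)$ plus the summed drifts gives

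$$y(t)\ge\omega\,y(s)+(1-\omega)y_*-o(1),\qquad\omega=(1-4\epsilon)^{t-s}. \tag{12}$$

For $p_c$ and $A_S$, this always holds with $y_*=0$.

### 4.2 Reweighting

Fix $\rho\le\kappa/6$. Call $\mathcal D$ *available* if $A_S\ge\rho/2$ for all $S\in\mathcal D$. With mating, we require this only of the one-element sets in $\mathcal D$. Write $F(t)$ and $z(t)$ for the values after trial $t$, and set

$$M=\lceil\nu^{-1/2}/\epsilon\rceil.$$

**Proposition 4.** *Let $\delta>0$. For every sufficiently small $\nu$ there is a $b>0$ such that, with overwhelming probability, $p_0\ge\kappa/6$ at all times, and for every $s$:*

*(a) $F(t)\le F(s)+\delta$ for $s\le t\le s+M$.*

*(b) If $\mathcal D$ is available at time $s$, then $F(s+M)\le F_{\mathcal D}+\delta$, and $p_c(s+M)\ge b$ for every $c$ belonging to $\mathcal D$.*

*Proof.* Inequality 12 applies to $p_0$ with $y_*=\kappa/4$. By induction, $p_0\ge\kappa/5$ at multiples of $M$, and $p_0\ge\kappa/6$ in between. On this range $F$ agrees with a sum of test functions, and $|r_c|\le9$. By (9), the drift of $F$ is

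$$-W\epsilon\sum_cp_cr_c^2+O(\nu\epsilon)\le C\nu\epsilon.$$

Thus $F$ rises by at most $C\sqrt\nu+o(1)$ within $M$ trials, which proves (a).

For (b), consider the first $k$ blocks of $\lceil1/\epsilon\rceil$ trials after $s$. Let them end at $s'$, so that $s'\le s+M/2$ for small $\nu$. By (12), activities that start at or above $\rho/2$ stay above $\mu\rho$ until $s'$. With mating, (11) and (12) show inductively that each set of size $i\ge1$ in $\mathcal D$ has activity at least $\mu\rho^i\nu^{i-1}$ from the end of block $i-1$ until $s'$. Also $A_\emptyset\ge p_0$. With or without mating, applying (10) and (12) to the last block now gives

$$p_c(s')\ge\beta:=\mu(\rho\nu)^k$$

for every $c$ belonging to $\mathcal D$. By (12) again, these frequencies stay above $b:=\frac12\beta e^{-4/\sqrt\nu}$ until $s+M$.

On $[s',s+M]$, therefore, $\Psi=\sum_cq^{\mathcal D}_c\log p_c$ agrees with a sum of test functions. This is the usual potential for Winnow (Littlestone, 1988; Moreton, 2019, Proposition 1). By (9) and (5), its drift is at least $\epsilon((F(t)-F_{\mathcal D})/W-C\nu)$. But $\Psi$ starts at or above $\log\beta$ and cannot exceed 0. Hence at some time in $[s',s+M]$,

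$$F(t)-F_{\mathcal D}\le C\nu+C\sqrt\nu\log(1/\beta)+o(1).$$

The subsequent rise is at most $C\sqrt\nu+o(1)$. The total is less than $\delta$ when $\nu$ is small. □

### 4.3 Invasion by a rare constraint

A new constraint starts with a single copy, far below the resolution of Proposition 3. The next Proposition shows that a useful constraint cannot keep arising and remain useful indefinitely.

**Proposition 5.** *Fix $\gamma>0$ and a non-null constraint $c$ with $S(c)\subseteq K$. Let $I\in(0,1]$, possibly depending on $n$. If $\nu$ is sufficiently small, then with overwhelming probability every stretch throughout which $r_c\ge\gamma$ contains at most $(\log n)^3/(\epsilon I)$ trials on which $NuJ_c\ge I$.*

*Proof.* Constants here may depend on $\gamma$. Let $X=Np_c$. Put $i=I$ on trials with $NuJ_c\ge I$, and $i=0$ on the others. Let $\tilde X\le Np'_c$ count the instances of $c$ that are survivors or plain copies, together with the newly made ones, independently thinned so that their expected number is $i$.

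Given the pair and the response, $\tilde X$ is a sum of independent indicators, with mean $X+O(\epsilon X+i)$. When $r_c\ge\gamma$, we therefore have

$$E(\tilde X-X)\ge\tfrac12\epsilon\gamma X+i,\qquad E(\tilde X-X)^2\le C(X+i+\epsilon^2X^2).$$

Let $X_0=C_1/\epsilon$ for a large constant $C_1$, and let $y=(\tilde X-X)/(X_0+X)$. For $y\ge-1/2$, $\log(1+y)\ge y-y^2$. The event $y<-1/2$ requires $X>X_0$ and $\tilde X<X/2$. It has probability at most $e^{-X/12}$ by Chernoff's bound, and on it $\log(1+y)\ge-X/X_0$. Combining these estimates, for large $n$,

$$E\log\frac{X_0+Np'_c}{X_0+X}\ge\frac{\epsilon\gamma X/5+i/2}{X_0+X}\ge\mu\epsilon i. \tag{13}$$

The range of $\log(X_0+X)$ has length at most $\log(1+N)$. By optional stopping, the expected number of trials with $i=I$ before $r_c$ falls below $\gamma$ is at most $C\log n/(\epsilon I)$, from any starting state. The probability of exceeding twice this bound is at most $1/2$. Restarting that estimate by the Markov property, the probability of exceeding $(\log n)^3/(\epsilon I)$ is at most $\exp(-\mu(\log n)^2)$. Sum over starting times. □

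## 5 The shape of the learning curve

### 5.1 Plateaus

Let $\Gamma$ be the smallest gap between distinct levels (or 1, if there is only one level). Take $\delta<\Gamma/4$. Then take $\rho$ so small that the terms $C\sqrt\rho$ in Proposition 1 are at most $\delta$, and finally take $\nu$ as in Proposition 4.

Let $U_t$ be the set of relevant features with activity at least $\rho$ at time $t$. With mating, the *current repertoire* $\mathcal D_t$ consists of all subsets of $U_t$. Without mating, it consists of all $S\subseteq K$ with $A_S\ge\rho$. In either case it is available, and Proposition 1 applies to it. Put

$$\Lambda_t=\min_{s\le t}F_{\mathcal D_s}.$$

This sequence is nonincreasing and takes at most $C$ values. If $[t_0,t_1]$ is a maximal interval on which it is constant, call $[t_0+M,t_1-M]$ a *plateau*.

**Proposition 6.** *With overwhelming probability, with or without mating:*

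*(a) $F(t)\le\Lambda_{t-M}+2\delta$ for all $t\ge M$.*

*(b) If $\Lambda_t=\Lambda_{t-M}$, then $F_{\mathcal D_t}=\Lambda_t$ and $\|z(t)-z_{\mathcal D_t}\|^2+m\le C\delta$.*

*(c) On each plateau, $z_{\mathcal D_t}$ is constant. With mating and adequate $(W,\kappa)$, so is the core of $U_t$.*

*Proof.* Suppose $F_{\mathcal D_s}\le\lambda$ for a level $\lambda$. Proposition 4 gives $F(s+M)\le\lambda+\delta$. By (8), $F_{\mathcal D_{s+M}}\le\lambda+2\delta$, and so $F_{\mathcal D_{s+M}}\le\lambda$ by the choice of $\delta$. Iterating, and using Proposition 4(a) for the intervening times, proves (a).

Under the hypothesis of (b), part (a) and (8) give $\Lambda_t\le F_{\mathcal D_t}\le\Lambda_t+3\delta$. The two levels are therefore equal, and (8) gives the rest.

Let $t$ and $t+1$ lie on a plateau at level $\lambda$. Let $\mathcal D'$ consist of all subsets of $U_t\cup U_{t+1}$ if there is mating, and let $\mathcal D'=\mathcal D_t\cup\mathcal D_{t+1}$ otherwise. By (12), $\mathcal D'$ is available at $t+1$. Hence

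$$\lambda-\delta\le F(t+1+M)\le F_{\mathcal D'}+\delta,$$

which forces $F_{\mathcal D'}=\lambda$. The optima for $\mathcal D_t$ and $\mathcal D_{t+1}$ are then both optimal for $\mathcal D'$, so their harmony gaps agree. With mating, adequacy implies that every cue in $U_t\cup U_{t+1}$ lies in both sets, so the cores agree. □

### 5.2 A limit for any learner with limited attention

Consider any learner that reads the features of the two candidates one at a time, choosing adaptively which to read (cf. Ben-David and Dichterman, 1998). Its memory and computation are unrestricted.

**Proposition 7.** *Let $V=K_\ell$, and place the features of $K\setminus V$ at uniformly random positions outside $V$. Let $R_t$ be the number of features outside $V$ that the learner reads on trial $t$ when trained on $f_V$. Its runs on $f$ and $f_V$ can be coupled so that, except with probability*

$$\left(\frac{k}{n-k}\right)^{\ell+1}\sum_{t\le T}E\,R_t^{\ell+1}, \tag{14}$$

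*they are identical through trial $T$, and read at most $\ell$ features of $K\setminus V$ on each of those trials.*

*Proof.* If $Q$ contains at most $\ell$ features of $K\setminus V$, then every cue in $V\cup Q$ lies in $V$. The features in $V\cup Q$ thus have the same distribution under both patterns. The runs can therefore be coupled until an $(\ell+1)$-th feature of $K\setminus V$ is requested on a single trial.

The run on $f_V$ is independent of the random placement. There are at most $k^{\ell+1}$ sets of $\ell+1$ such features, and each lies among those read on trial $t$ with conditional probability at most $(R_t/(n-k))^{\ell+1}$. □

So, averaged over placements, a learner that reads $n^{o(1)}$ features per trial needs $n^{\ell+1-o(1)}$ trials to exceed by a constant the best accuracy obtainable from $K_\ell$.

### 5.3 The staircase

**Theorem 1.** *Let $(W,\kappa)$ be adequate for $f$, and let $\eta>0$. For every sufficiently small $\nu$, the breeder with mating has the following properties under (2), with probability tending to 1.*

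*(a) The first $n^{k+1}$ trials divide into $O(1)$ plateaus and $O(1/\epsilon)$ other trials. On each plateau there is a $U\subseteq K$ such that $\|z(t)-z_U\|\le\eta$ and $m\le\eta$ throughout.*

*(b) For any fixed $\xi>0$ and each $\ell=0,\dots,k$,*

$$\|z(t)-z_{K_\ell}\|\le\eta\qquad\text{whenever }n^{\ell+\xi}\le t\le n^{\ell+1-\xi}. \tag{15}$$

*For $\ell=\ell^*$, this continues to hold through trial $n^{k+1}$.*

*(c) Suppose instead that the initial population has $p_0\ge1/2$ and gives every relevant feature at least some fixed positive activity, on which the choice of $\nu$ may depend. Then $\|z(t)-z_K\|\le\eta$ for $M\le t\le n^{k+1}$, where $M=O(1/\epsilon)$.*

*Proof.* Part (a) is Proposition 6 with $\delta$ small. For (c), take $\rho$ below the initial activities. Then $\Lambda_0=F_K$, which is the lowest level, and Proposition 6(b) applies at every $t\ge M$.

For (b), put $V=K_\ell$. We first show that the level $F_V$ is reached in time. Consider a plateau $[t_0+M,t_1-M]$ at a level above $F_V$, and let $U$ be its core. Then $U$ does not contain $V$, so some cue $S$ has $1\le|S\setminus U|\le\ell$. By adequacy, $F_U-F_{U\cup S}\ge\Gamma$. By (5), some constraint $c$ on $U\cup S$ has $r_c(q^U)\ge\Gamma/W$. It is not null, since $r_0(q^U)=0$. If $\delta$ is small enough, (6) and Proposition 6 give $r_c\ge\Gamma/(2W)$ throughout the plateau.

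From $t_0+2M$ to the end of the plateau, Proposition 4(b) gives $A_U\ge3^{-k}b$. Since $Nu\to\infty$, Inequality 10 gives $NuJ_c\ge n^{-\ell}$ on those trials. By Proposition 5, there are at most $n^\ell(\log n)^3/\epsilon$ of them. There are only $C$ levels, so

$$\Lambda_t\le F_V\qquad\text{for all }t\ge Cn^\ell(\log n)^3/\epsilon. \tag{16}$$

Next we show that $F_V$ is not passed too early. The breeder needs only the scores of its micro-constraints on the two candidates. Each score can be found by reading specifications until the first mismatch. Under $f_V$, the features outside $V$ are fair coins, so the number of them read for one score is dominated by a geometric variable of mean 2.

Let the breeder also read every feature whose activity is at least $\rho$. There are at most $1/\rho$ of these, since $\sum_jA_{\{j\}}=\sum_cp_c|c|3^{-|c|}\le1$. By Minkowski's inequality, $ER_t^{\ell+1}=O(N^{\ell+1})=n^{o(1)}$. The breeder treats features symmetrically, so the conclusion of Proposition 7 holds for every placement of $K\setminus V$.

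With probability tending to 1, then, $U_t$ has at most $\ell$ features outside $V$ for all $t\le n^{\ell+1-\xi}$. Its core lies in $V$, so $F_{U_t}\ge F_V$ by Proposition 2. Together with (16), this gives $\Lambda_t=\Lambda_{t-M}=F_V$ on the range in (15). Proposition 6(b) gives $F_{U_t}=F_V$. The optimum for the core of $U_t$ is thus optimal for $V$, so $z_{U_t}=z_V$, and (15) follows. For $\ell=\ell^*$ there is no lower level, and (16) alone suffices. □

With $\epsilon=(\log n)^{-2}$, for instance, learning takes $n^{\ell^*+o(1)}$ trials, but only $O((\log n)^2)$ trials are spent between plateaus.

## 6 Breeding without mating

Mating was used above to combine features that had been discovered in different constraints. It is known that recombination can be essential in optimization (Jansen and Wegener, 2005) and can accelerate evolutionary learning (Kanade, 2011). For the breeder, removing it can raise the exponent by any amount.

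**Theorem 2.** *For every $k\ge4$ and $\eta\in(0,1/4)$, there are a pattern of leap 1 on $k$ features and an adequate $(W,\kappa)$ with the following property. For sufficiently small $\nu$ and any fixed $\xi>0$, under (2), with probability tending to 1:*

*(a) With mating, the error probability is at most $\eta$ for $n^{1+\xi}\le t\le n^{k+1}$.*

*(b) Without mating, it is at least $1/2-\eta$ for all $t\le n^{k-2-\xi}$.*

The pattern is a parity with faint single-feature cues:

$$f=a\varphi+(1-ka)\prod_{j\in K}x_j,\qquad\varphi=\sum_{j\in K}x_j,\qquad\kappa=a/4. \tag{17}$$

Call a constraint *heavy* if it mentions at least three relevant features, and *complete* if it mentions all $k$. Write $[+j]$ for the constraint that specifies only $x_j=+1$. The obstacle is that the incomplete heavy constraints, which lead to the complete ones, are selected against.

**Proposition 8.** *Fix $k$ and $W$, and let $a>0$ be sufficiently small. Let $\mathcal D$ be a repertoire that does not contain the set $K$, and put $U=\bigcup\mathcal D$. Then at $q^{\mathcal D}$:*

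*(a) $r_{[+j]}\ge a/20$ for every $j\in K\setminus U$.*

*(b) $r_c\le-a/20$ for every incomplete heavy $c$ such that $S(c)\cap K\subseteq U$ or $|c|>k+2$.*

*Proof.* Constants here depend only on $k$ and $W$. Moments of functions of a single candidate refer to the uniform distribution. Let $h=\sum_{c\ne0}w_cc$ be a harmony function built from incomplete constraints, with $w_c=Wp_c$ and total weight $|w|$. It is orthogonal to the parity, so its gap satisfies

$$Ez=2aE[\varphi h],\qquad Ez^2=2\operatorname{Var}h+2a^2E[\varphi h]^2. \tag{18}$$

Since $\log(1+e^{-z})\ge\log2-z/2+\mu z^2$ on $[-W,W]$, this gives $L\ge\log2-Ca^2$. At the optimum $F\le\log2$, and the penalty is at least $\kappa|w|$. Hence $|w|\le Ca$.

Write $w=av$ and $h=ag$. Uniformly for bounded $|v|$, Taylor expansion gives

$$F=\log2+a^2Q(v)+O(a^3),\qquad Q(v)=-E[\varphi g]+\tfrac14\operatorname{Var}g+\tfrac14|v|.$$

Let $v^*$ put weight 2 on each $[+j]$ with $j\in U$, so that $g^*=\sum_{j\in U}(1+x_j)$. At $v^*$, $\partial Q/\partial v_c=1/4-G_c$, where

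$$G_c=\operatorname{Cov}(\varphi-g^*/2,\ c)=\operatorname{Cov}\Big(\tfrac12\sum_{j\in U}x_j+\sum_{j\in K\setminus U}x_j,\ c\Big).$$

If $c$ mentions $i$ relevant features, all in $U$, then $G_c\le i2^{-i-1}\le1/4$. Equality holds for $c=[+j]$. So $v^*$ minimizes $Q$ on $\mathcal D$, and $Q(v)-Q(v^*)\ge\frac14\operatorname{Var}(g-g^*)$. The true optimum therefore has $\operatorname{Var}(g-g^*)=O(a)$.

For incomplete $c\ne0$, we have $Ed_c=2aE[\varphi c]$ and $E[zd_c]=2\operatorname{Cov}(h,c)+O(a^3)$. Also $\sigma(-z)=1/2-z/4+O(a^3)$, and $E[\sigma(-z)z]=O(a^2)$ by (18). Substituting in (4),

$$r_c=a\big(G_c-1/4+O(\sqrt a)\big),$$

uniformly in $c$ and $n$. In case (a), $G_c=1/2$. In case (b), either $G_c\le3/16$ or $G_c\le k2^{-k-3}\le1/8$. □

*Proof of Theorem 2.* Choose $R>0$ with $\log(1+e^{-R})<\eta/4$, and put $W=2^kR$. Give weight $R$ to each of the $2^{k-1}$ full specifications of $K$ with positive parity. This shows that $F_K<\eta/2$ for small $a$. Every singleton in $K$ is a cue, so the leap is 1. Proposition 8(a) implies adequacy. Part (a) now follows from Theorem 1, applied with $\eta/2$, since the loss is 1-Lipschitz in $z$.

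For (b), we claim that there is a $D=n^{o(1)}$ for which, with overwhelming probability, no stretch of $D$ trials has heavy constraints present throughout and complete ones absent throughout. By Proposition 6, it suffices to bound the part of such a stretch that lies on one plateau. There $z(t)$ stays within $C\sqrt\delta$ of a fixed $z_{\mathcal D}$ with $K\notin\mathcal D$. For small $\delta$, (6) shows that the conclusions of Proposition 8 hold throughout, with $\gamma=a/40$ in place of $a/20$.

Mark a trial if some micro-constraint of size at most $k+2$ mentions a feature $j\in K\setminus U$. On such a trial, $NuJ_{[+j]}\ge\mu u$ by (10). By Proposition 5, at most $k(\log n)^3/(\mu\epsilon u)=n^{o(1)}$ trials are marked.

On an unmarked trial, every heavy constraint present has $r_c\le-\gamma$. Let $H\ge1$ be the number of heavy micro-constraints. A mutant of a non-heavy parent is heavy with probability at most $k/n$. For small $\nu$ and large $n$, (9) therefore gives

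$$EH'\le(1-\gamma\epsilon+C\nu\epsilon)H+Nuk/n\le(1-\gamma\epsilon/2)H.$$

Hence, with overwhelming probability, no run of such trials is longer than $(\log n)^2/\epsilon$. The claim follows.

Now suppose the first complete constraint appears on trial $t$. At some time in the preceding $D+1$ trials, no constraint was heavy. Without mating, the complete constraint has a single line of ancestors, so at least $k-2$ distinct relevant features were gained by mutation in that interval.

Toss in advance, for each trial, offspring, and feature, the coin of probability $1/n$ that permits a gain. The required gains then have probability at most

$$2^k\big((D+1)N/n\big)^{k-2}=n^{-(k-2)+o(1)}.$$

Summing over $t$, we find that with probability tending to 1 no complete constraint appears by trial $n^{k-2-\xi}$.

Until one does, $|Ez|\le2akW$ by (18), while $L\le F\le\log2+2\delta$ by Propositions 4 and 6. Thus $\mu\|z\|^2\le2\delta+akW$, where $\mu$ depends only on $W$. The error probability is at least $1/2-\|z\|/4$, and this exceeds $1/2-\eta$ when $a$ and then $\delta$ are small. □

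## 7 Small populations

The staircase requires the learner to retain a partial solution while it waits for the next cue. A small population cannot do so. To compare the two cases, fix adequate $(W,\kappa)$ and a criterion $\theta$ with

$$F_K<\theta<\min_{U\subsetneq K}B(U). \tag{19}$$

By Proposition 2, this is possible for large $W$ and small $\kappa$. The criterion can be met only by using every relevant feature. Let $T^*$ be the first trial with $L\le\theta$.

**Theorem 3.** *For sufficiently small $\nu$, $\log T^*/\log n$ converges in probability*

*(a) to $\ell^*$, under (2), with mating;*

*(b) to $k$, with or without mating, if $N\ge N_0$ and $N\log(N/\epsilon)=o(\log n)$. Here $N_0$ does not depend on $n$.*

*Proof.* For (a), take $\delta$ small compared with the margins in (19). By (16) and Proposition 6(a), the criterion is met within $n^{\ell^*+o(1)}$ trials. The proof of Theorem 1, with $\ell=\ell^*-1$, shows that $U_t\ne K$ through trial $n^{\ell^*-\xi}$ with probability tending to 1. Until then, $L\ge B(U_t)-\delta>\theta$ by Proposition 1.

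For (b), rounding $q^K$ gives a population that meets the criterion whenever $N\ge N_0$. It can be reached from any state in three trials:

1. Every micro-constraint decays. This has probability $(\kappa\epsilon)^N$.
2. An error occurs, and one offspring mutates to a full specification of $K$ and escapes decay. This has probability at least $\mu un^{-k}$.
3. Another error occurs, and every offspring descends from that parent, mutates to its prescribed constraint, and escapes decay. This has probability at least $(\mu u/N)^N$.

The product is $n^{-k-o(1)}$, which gives the upper bound.

For the lower bound, put $D=\lceil(\kappa\epsilon)^{-N}(\log n)^2\rceil=n^{o(1)}$. With overwhelming probability, the whole population decays at least once in every $D$ trials. Meeting the criterion on trial $t$ then requires all $k$ relevant features to have been gained within the preceding $D$ trials. As in the proof of Theorem 2, this has probability at most $(DN/n)^k=n^{-k+o(1)}$. Sum over $t\le n^{k-\xi}$. □

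Part (b) concerns first attainment of the criterion. With $W$ fixed, a small population soon loses the solution again.

Table 1 applies the theorem to the six pattern types of Shepard et al. (1961). With all other parameters the same, Type II is easier than Type IV in a small population and harder in a large one.

| Type | Pattern | Small population ($k$) | Large population ($\ell^*$) |
|---|---|---|---|
| I | $x_1$ | 1 | 1 |
| II (exclusive-or) | $x_1x_2$ | 2 | 2 |
| III | $(x_1+x_2+x_1x_3-x_2x_3)/2$ | 3 | 1 |
| IV (gang effect) | $(x_1+x_2+x_3-x_1x_2x_3)/2$ | 3 | 1 |
| V | $x_1(1+x_2+x_3-x_2x_3)/2$ | 3 | 1 |
| VI | $x_1x_2x_3$ | 3 | 3 |

Table 1: Exponent of $n$ in the number of trials to criterion.

## 8 Discussion

Moreton (2019) hypothesized that a pattern is acquired less abruptly when the constraints it needs already exist. Theorem 1 supports a sharper version, stated in terms of features. If every relevant feature is in use somewhere in the initial grammar, mating and mutation assemble the needed constraints on the time scale of ordinary reweighting, even when none of them existed before. If one relevant feature is absent, the probability that it appears within $T$ trials is at most $TN/n$, so a long delay is unavoidable.

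This yields a test. Pre-training on other patterns that use the same features should remove the long plateau, provided those features remain active. The gradient-ascent learner of Moreton (2018) behaves in the opposite way: in that learner, abruptness is caused by transfer.

Theorem 1(a) also bears on the preference for general constraints. In one of the simulations of Moreton (2019, §8), parochial constraints became established and held back their more general competitor. With decay, and under the present assumptions, such a state is transient. On every plateau, at most a fraction $\eta$ of the population mentions any irrelevant feature.

Table 1 gives an analytic counterpart to the reversal simulated by Moreton (2020). Type II is easier than Type IV in classical visual concept learning (Shepard et al., 1961), and harder in phonotactic learning (Moreton et al., 2017). In the breeder, the first order arises when all the relevant features must be found together, and the second when partial solutions can be kept.

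The results are asymptotic in $n$, and their constants may grow rapidly with $k$. They do not cover the full Subtree Schema, in which a constraint can match at several positions, nor irrelevant features that are correlated with relevant ones. Population sizes between the two regimes of Theorem 3 also remain to be analyzed.
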